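# A Constant-Memory Algorithm with the Convergence of Lanczos for the Symmetric Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that stores $\mathcal O(p)$ vectors and reproduces the $p$ leading Ritz vectors of the unrestarted Lanczos method for a symmetric matrix of order $n$. After any number of Lanczos steps, each Ritz vector is obtained to accuracy $\epsilon$ with $\mathcal O(\log^3(n/\epsilon))$ additional matrix-vector products. For the leading Ritz vector, six stored vectors and $\mathcal O(\log^2(n/\epsilon))$ additional products suffice. The guarantee holds on every instance, for every such Ritz pair whose separation and overlap with the starting vector are at least $\epsilon$. No estimate of the wanted eigenvalues or of the spectral gap is used. Earlier methods with such a guarantee either double the number of products or store a number of vectors that grows with the accuracy. We also show that, with constant memory, $\Omega(\log(n/\epsilon))$ additional products can be necessary. All results are in exact arithmetic.

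## 1. Introduction

Methods for computing a few eigenvectors of a large symmetric matrix face a conflict between speed and memory. The Lanczos method adapts to the whole spectrum, but it forms its eigenvectors from a basis that grows by one vector per step. Momentum methods keep a fixed number of vectors, but their guarantees reproduce only the worst-case bound for Lanczos.

This conflict motivates the work of Alimisis, Vary and Vandereycken [3]. Their accelerated gradient method on the Grassmann manifold has a constant cost per iteration and needs $\tilde{\mathcal O}(1/\sqrt\delta)$ iterations, where $\delta$ is the spectral gap. It must be given $\delta$, and the analysis requires a start within $\mathcal O(\delta^{3/4})$ of the solution. Even without these restrictions, such a bound leaves the conflict unresolved, because Lanczos can be far faster on a given matrix than the gap predicts. We therefore consider the following problem.

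> Given a symmetric matrix $A\in\mathbb R^{n\times n}$ and a starting vector, suppose that the unrestarted Lanczos method finds the $p$ leading eigenvectors with $k$ products with $A$. Find them with essentially the same number of products, while storing only $\mathcal O(p)$ vectors of length $n$.

We denote the eigenvalues of $A$ by $\lambda_1\ge\dots\ge\lambda_n$ and its unit eigenvectors by $v_1,\dots,v_n$. We let $1\le p<n$ and $\delta=\lambda_p-\lambda_{p+1}$. The matrix is scaled so that $\|A\|_2\le1$, for which a crude norm bound is enough. Throughout, $0<\epsilon\le1/2$ and

$$L:=\lceil\log_2(n/\epsilon)\rceil\ge2 .$$

The Ritz values cause no difficulty, since the three-term recurrence produces them with three stored vectors. The difficulty lies in the Ritz vectors. Their coefficients depend on the final Ritz values, and these become known only after the Lanczos vectors have been discarded.

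## 2. Contributions and related work

### 2.1 Contributions

Our algorithm runs the ordinary Lanczos recurrence once and adds a multiple of each Lanczos vector to at most $6p$ accumulators. It can be stopped at any step $k$. It then returns the $p$ leading Ritz vectors to accuracy $\epsilon$, with a total of

$$k+\mathcal O(pL^3)$$

products (Theorem 11). The guarantee covers each Ritz pair whose separation and overlap with the starting vector are at least $\epsilon$, so these quantities enter the overhead only through a logarithm. For $p=1$, one accumulator and $k+\mathcal O(L^2)$ products suffice (Theorem 13). An overhead of $\Omega(L)$ is unavoidable with constant memory (Theorem 14).

In particular, when $k/p$ grows like a power of $n$ and $1/\epsilon$ is polynomial in $n$, the ratio between our number of products and that of Lanczos tends to one.

### 2.2 Accelerated methods with a constant cost per iteration

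Besides [3], the rate $\tilde{\mathcal O}(1/\sqrt\delta)$ is attained by Chebyshev iteration and by the power method with momentum [19, 1], given suitable spectral information. These guarantees are expressed through the gap. LOBPCG [10] and Riemannian conjugate gradients [2] need no such information and perform very well, but they are not known to follow Lanczos on every instance.

### 2.3 The Lanczos method with limited memory

The classical way to obtain Ritz vectors without storing the basis is to run the recurrence a second time [7], which doubles the number of products. Restarting [15, 17] bounds the memory but changes the iteration. Locally optimal restarting [18] and eigCG [16] often come close to the unrestarted method in experiments.

The closest work is Lanczos with compression by Casulli, Kressner and Shao [4], which builds on [5]. It follows the unrestarted method up to a small error and needs no additional products. Its memory grows with the degree of a rational approximation of a step function, which is of order $\log(1/\delta)\log(1/\epsilon)$. To our knowledge, no earlier eigensolver combines memory independent of $\delta$ and $\epsilon$ with an overhead that is a vanishing fraction of $k$.

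### 2.4 Origin of the techniques

Shifted linear systems can be solved simultaneously along one Lanczos run, with storage proportional to the number of shifts [9, 6]. We superpose all shifts in one vector and separate them afterwards. This rests on the familiar fact that a rational Krylov space is a polynomial Krylov space with a different starting vector [14, 5].

In an eigenvalue problem the right shifts are not known in advance. The main new step is to move the shifts during the run without changing the stored vector (Section 4). To decide where to move them we use the growth of the Lanczos polynomials, which was used to enclose extreme eigenvalues in [8]. We control this growth with Harnack's inequality [13].

## 3. The Lanczos recurrence and calculations for the Ritz vectors

The identities in this section are classical; see [12].

**The recurrence.** Starting from a unit vector $q_0$, with the conventions $q_{-1}=0$ and $\beta_0=1$, Lanczos generates orthonormal vectors satisfying

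$$Aq_j=\beta_jq_{j-1}+\alpha_jq_j+\beta_{j+1}q_{j+1},\qquad \beta_{j+1}\ge 0.$$

After $j$ products it has $q_j$, $\beta_j$ and the tridiagonal matrix $T_j=(q_i^TAq_l)_{0\le i,l<j}$. If $\beta_j=0$, we set $q_j=0$ and the run ends. Thus $j\le n$.

The eigenvalues $\theta_1^{(j)}>\dots>\theta_j^{(j)}$ of $T_j$ are the Ritz values. They lie in $[-1,1]$. By interlacing, $\theta_i^{(j)}$ is nondecreasing in $j$ and at most $\lambda_i$. We call the largest $\min(p,j)$ of them *leading*. For $z\in\mathbb C$, we write $\operatorname{dist}_j(z)$ for the distance from $z$ to the spectrum of $T_j$.

**Transfer matrices.** Define $F_0=I$ and $F_{j+1}=G_jF_j$, where

$$G_j(z)=\begin{pmatrix}(z-\alpha_j)/\beta_j&-\beta_j\\ 1/\beta_j&0\end{pmatrix},\qquad F_j=:\begin{pmatrix}\pi_j&\hat\pi_j\\ P_{j-1}&\hat P_{j-1}\end{pmatrix}.$$

These matrices have determinant one. The $P_j=\pi_j/\beta_j$ are the Lanczos polynomials, with $P_0=1$, and $\hat P_j=\hat\pi_j/\beta_j$. For $j\ge1$,

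$$\pi_j(z)=\frac{\det(z-T_j)}{\beta_1\cdots\beta_{j-1}},\qquad \hat\pi_j(z)=-\pi_j(z)\,e_0^T(z-T_j)^{-1}e_0. \tag{1}$$

Every entry of $F_j$ is a constant or a multiple of the characteristic polynomial of a symmetric matrix. Hence, for fixed $\operatorname{Re}z$, its modulus is nondecreasing in $|\operatorname{Im}z|$.

Let $B_j=[\,-q_{j-1}\ \ \beta_jq_j\,]\in\mathbb R^{n\times2}$. For every $u\in\mathbb C^2$, the recurrence gives

$$B_{j+1}G_ju-B_ju=(G_ju)_2\,(A-z)q_j, \tag{2}$$

where the subscript $2$ denotes the second component.

**Ritz vectors.** Define

$$w_j(z)=\sum_{i<j}P_i(z)q_i,\qquad \kappa_j(z)=\|w_j(z)\|=\Big(\sum_{i<j}|P_i(z)|^2\Big)^{1/2}.$$

The function $\kappa_j(z)$ is nondecreasing in $j$ and in $|\operatorname{Im}z|$, and it is at least $1$ for $j\ge1$. Summing (2) along the first column of $F_j$ gives

$$(A-z)w_j=\beta_jP_{j-1}q_j-\pi_jq_{j-1}.$$

So the coordinate vector $\mathbf w=(P_0,\dots,P_{j-1})^T$ satisfies $(z-T_j)\mathbf w=\pi_je_{j-1}$. For $j\ge1$ this implies

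$$\operatorname{dist}_j(z)\,\kappa_j(z)\le|\pi_j(z)|\le(1+|z|)\,\kappa_j(z). \tag{3}$$

It also shows that the unit Ritz vector belonging to an eigenvalue $\theta$ of $T_k$ is

$$y=w_k(\theta)/\kappa_k(\theta),\qquad\text{with}\quad q_0^Ty=1/\kappa_k(\theta). \tag{4}$$

**Definition 1.** A Ritz pair $(\theta,y)$ of step $k$ is *regular* if $q_0^Ty\ge\epsilon$ and all other eigenvalues of $T_k$ are at distance at least $\epsilon$ from $\theta$.

For real $a$, let $D(a,R)$ be the closed disc with centre $a$ and radius $R$. Let

$$\square(a,R)=\{z:\ |\operatorname{Re}z-a|\le R,\ |\operatorname{Im}z|\le R\}$$

be the box around it.

**Lemma 2.** *Let $|a|\le1$ and $8n\max(R,1/R)\le \mathrm e^M$. If $\kappa_j\le \mathrm e^M$ on $\square(a,R)$, then $\|F_i\|,\|F_i^{-1}\|\le \mathrm e^{2M}/n$ on $\square(a,R)$ for all $i\le j$.*

*Proof.* The case $i=0$ is trivial. For $i\ge1$, the entries of the first column are at most $(2+2R)\mathrm e^M$ on the box, by (3). By (1), on the upper edge each entry of the second column is at most $1/R$ times the entry to its left. Monotonicity in $|\operatorname{Im}z|$ extends the resulting bound to the whole box.

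All four entries are therefore at most $4\max(R,1/R)\mathrm e^M$, and the Frobenius norm is at most $\mathrm e^{2M}/n$. Since $\det F_i=1$, the inverse has the same Frobenius norm. ∎

## 4. Records

By (4), we need to evaluate the vector polynomial $w_k$ at a point that is not known in advance. We now show how to keep many of its Taylor coefficients in a single vector.

For a rational function $f$, let $[f]_+$ be its polynomial part. Let $\operatorname{res}f$ be the coefficient of $z^{-1}$ in its expansion at infinity, which is the sum of its finite residues. Both operations act entrywise on vectors.

**Definition 3.** A *record* of order $r\ge1$ at time $j$ is a triple $(s,u,\psi)$, where $s\in\mathbb R^n$, $u\in\mathbb R[z]^2$ and $\psi$ is a monic real polynomial of degree $r$. It *represents* $w\in\mathbb R[z]^n$ if

$$s=\operatorname{res}(w/\psi)\qquad\text{and}\qquad (A-z)w(z)-B_ju(z)=c \tag{5}$$

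for some vector $c$ that does not depend on $z$.

Neither $w$ nor $c$ is stored. For any $\psi$, the *initial record* $(0,(1,0)^T,\psi)$ represents $w_0=0$ at time $0$.

**Proposition 4.** *Let $(s,u,\psi)$ represent $w$ at time $j$.*

1. *(Advance.) Put $u'=G_ju$ and $s'=s+\operatorname{res}(u'_2/\psi)\,q_j$. Then $(s',u',\psi)$ represents $w+u_2'q_j$ at time $j+1$.*
2. *(Move.) Let $g$ be a real rational function such that $g(\infty)=1$ and $g\psi$ is a polynomial. Then $(s,[gu]_+,g\psi)$ represents $[gw]_+$ at time $j$.*
3. *(Read.) For any real polynomial $\phi$ of degree less than $r$, the vector $\operatorname{res}(\phi w/\psi)$ can be computed from the record and $B_j$, with at most $r-1$ products with $A$ and two work vectors.*

*Proof.* The first claim follows from (2) and linearity.

For the second, $g\psi$ is monic of degree $r$, and

$$[gw]_+/(g\psi)=w/\psi+\mathcal O(z^{-r-1}).$$

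Thus the first condition in (5) holds with the same $s$. Next, multiply the second condition by $g$ and take polynomial parts. Since $[zf]_+=z[f]_++\operatorname{res}f$ and $[g]_+=1$, we obtain

$$(A-z)[gw]_+-B_j[gu]_+=c+\operatorname{res}(gw).$$

The right-hand side does not depend on $z$.

For the third, write $S(\chi)=\operatorname{res}(\chi w/\psi)$, so that $S(1)=s$. If $\deg\chi\le r-2$, then $\operatorname{res}(\chi c/\psi)=0$. Hence (5) gives, for every scalar $b$,

$$S(z\chi+b)=A\,S(\chi)-B_j\operatorname{res}(\chi u/\psi)+bs .$$

Horner's rule now produces $S(\phi)$. ∎

Suppose that $(z-a)^m$ divides $\psi$. Reading with

$$\phi(z)=\psi(z)\sum_{l<m}\frac{(\theta-a)^l}{(z-a)^{l+1}} \tag{6}$$

returns the Taylor polynomial of $w$ at $a$, of degree $m-1$, evaluated at $\theta$. This is useful only when $a$ is close to $\theta$. The next lemma transfers most of the multiplicity from $a$ to a better centre $b$, while changing $w$ very little.

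**Lemma 5.** *Let $a,b\in\mathbb R$, let $m>d\ge0$ be integers, and set*

$$g(z)=(z-a)^{-m}\sum_{i=0}^d\binom mi(b-a)^i(z-b)^{m-i}. \tag{7}$$

*Then $g(\infty)=1$, and $(z-a)^mg$ is a polynomial divisible by $(z-b)^{m-d}$. For every vector polynomial $X$ and every $R>0$,*

$$\max_{D(a,3R/4)}\big\|[gX]_+-X\big\|\le4\exp\Big(-d+\frac{4m|b-a|}R\Big)\max_{D(a,R)}\|X\| .$$

*Proof.* The first two claims are immediate. Put $x=(b-a)/(z-a)$. By the binomial theorem, $1-g=\sum_{i>d}\binom mix^i(1-x)^{m-i}$. Therefore

$$|1-g|\le \mathrm e^{-d}\sum_{i=0}^m\binom mi(\mathrm e|x|)^i(1+|x|)^{m-i}\le \mathrm e^{-d+4m|x|}.$$

The only possible finite pole of $g$ is $a$. So, for $|z-a|<R$,

$$[gX]_+(z)-X(z)=\frac1{2\pi\mathrm i}\oint_{|\zeta-a|=R}\frac{(g(\zeta)-1)X(\zeta)}{\zeta-z}\,d\zeta .$$

For $z\in D(a,3R/4)$ we have $|\zeta-z|\ge R/4$, and the bound follows. ∎

We fix integers $M\ge N\ge1$ and use records of order

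$$r=30(N+1)M. \tag{8}$$

Each record carries a centre $a$, a radius $R$ and an integer $m$ such that $(z-a)^m$ divides $\psi$. Initially $\psi=(z-a)^r$ and $m=r$. To *recentre at $b$* means to apply the move (7) with

$$d=14M+\lceil4r|b-a|/R\rceil$$

and then to replace $(a,R,m)$ by $(b,R/2,m-d)$. This involves no vector of length $n$.

**Proposition 6.** *Consider a record obtained from an initial record by advancing and by $E\le N$ recentrings. For $0\le\ell\le E$, let $a_\ell\in[-1,1]$ and $R_\ell$ be its successive centres and radii. For $\ell<E$, let $j_\ell$ be the time at which it is recentred at $a_{\ell+1}$, and let $j_E$ be its current time. Assume that*

- *(a) $\sum_{\ell<E}|a_{\ell+1}-a_\ell|/R_\ell\le1/8$;*
- *(b) for every $\ell\le E$, we have $8n\max(R_\ell,1/R_\ell)\le \mathrm e^M$, and $\kappa_{j_\ell}\le \mathrm e^M$ on $\square(a_\ell,R_\ell)$.*

*Then (a) alone ensures that all moves are well-defined. For every real $\theta$ with $|\theta-a_E|\le R_E/3$, reading with (6) returns a vector within distance $\mathrm e^{-M}$ of $w_{j_E}(\theta)$.*

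*Proof.* By (a), the values of $d$ sum to at most

$$N(14M+1)+r/2\le r-15M.$$

Hence $m>d$ at every move, and $m\ge15M$ at the end. Condition (a) also gives $D(a_{\ell+1},R_{\ell+1})\subset D(a_\ell,3R_\ell/4)$.

Let $\tilde w$ be the polynomial represented by the record, as constructed in Proposition 4. Stack it with $u$ into the vector $\tilde X=(\tilde w,u)$. Let $X=(w_j,(\pi_j,P_{j-1})^T)$ be the corresponding vector without any moves.

Advancing from time $i$ to time $j$ acts, for each $z$, by the linear map

$$(w,u)\mapsto\Big(w+\sum_{l=i}^{j-1}(F_{l+1}F_i^{-1}u)_2\,q_l,\ \ F_jF_i^{-1}u\Big).$$

For $i\le j\le j_\ell$ and $z\in D(a_\ell,R_\ell)$, Lemma 2 bounds the norm of this map by

$$1+(n+1)\mathrm e^{4M}/n^2\le \mathrm e^{5M}.$$

In particular, $\|X\|\le \mathrm e^{5M}$ there.

Let $J_\ell=[g\tilde X]_+-\tilde X$ be the jump caused by recentring at $a_{\ell+1}$. We prove by induction that $\|J_\ell\|\le \mathrm e^{-8M}$ on $D(a_\ell,3R_\ell/4)$.

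While the centre is $a_\ell$, the difference $\tilde X-X$ is the sum of the earlier jumps, each propagated by the map above. Since the discs are nested, the induction hypothesis gives

$$\|\tilde X-X\|\le N\mathrm e^{5M}\mathrm e^{-8M}\le \mathrm e^{-2M},\qquad\|\tilde X\|\le2\mathrm e^{5M}\qquad\text{on }D(a_\ell,R_\ell). \tag{9}$$

By Lemma 5 and $m\le r$, we get $\|J_\ell\|\le8\mathrm e^{-9M}\le \mathrm e^{-8M}$ on $D(a_\ell,3R_\ell/4)$. This completes the induction, and (9) holds for $\ell=E$ as well.

By Cauchy's estimates, the Taylor polynomial returned by (6) differs from $\tilde w(\theta)$ by at most

$$2\mathrm e^{5M}\sum_{l\ge15M}3^{-l}\le \mathrm e^{-2M}.$$

Together with (9), the total error is at most $2\mathrm e^{-2M}\le \mathrm e^{-M}$. ∎

## 5. Towards an algorithm

Proposition 6 tells us to recentre a record before $\kappa_j$ becomes large on its box. Since we do not know where the final Ritz values will lie, we keep records for all locations that are still possible.

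A *cell* of level $\ell\in\{0,\dots,N\}$ is one of the $2^\ell$ closed intervals obtained by bisecting $[-1,1]$ $\ell$ times. A cell $I$ has midpoint $a_I$ and half-length $\rho_I=2^{-\ell}$. We put

$$R_I=4N\rho_I,\qquad\square_I=\square(a_I,R_I).$$

The box of a child is contained in the box of its parent.

The algorithm maintains a list of cells, each with a record of centre $a_I$ and radius $R_I$. Every listed cell is either *active* or *frozen*. Besides $N\ge2$ and $M$, the algorithm uses a threshold $H$. All three are fixed in Section 6.

**Algorithm 1. Lanczos with moving records**

1. List the active cell $[-1,1]$ with its initial record.
2. For $j=1,2,\dots$, perform round $j$:
   - **(i)** Take the $j$th Lanczos step. Keep only $T_j$, $\beta_j$ and $q_{j-2},q_{j-1},q_j$.
   - **(ii)** Apply the following rules until neither applies, giving priority to the first.
     - *Discard* a listed cell $I$ if no leading Ritz value of $T_j$ is within distance $2\rho_I$ of $a_I$.
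     - *Refine* an active cell $I$ if $\kappa_j(a_I+\mathrm iR_I)>\mathrm e^H$, or if $\square_I$ contains the box of the parent of a listed cell. If the level of $I$ is less than $N$, replace it by its two children. They are active, and each inherits the record of $I$, recentred at its own midpoint. If the level is $N$, freeze $I$ and store $B_{j-1}$ with its record.
   - **(iii)** Advance every active record from time $j-1$ to time $j$.
3. Stop after any round $k$. For each leading Ritz value $\theta$ of $T_k$ that lies in a listed cell, read the record of one such cell with (6). Return the result divided by $\kappa_k(\theta)$.

Each recentring has $|b-a|/R=1/(8N)$. Thus condition (a) of Proposition 6 always holds, and all moves are well-defined. Step (ii) terminates because there are finitely many cells.

The second reason for refining has the sole purpose of keeping the list short.

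**Proposition 7.** *At the end of every round, at most $6p$ cells are listed.*

*Proof.* Fix a leading Ritz value $\theta$, and consider the listed cells $I$ with $|a_I-\theta|\le2\rho_I$. There are at most three on each level.

Suppose that two of them, $I$ and $J$, satisfy $\rho_J\le\rho_I/4$. Then $I$ has level less than $N$ and is active. The parent $J'$ of $J$ satisfies

$$|a_{J'}-a_I|+R_{J'}\le3\rho_J+2\rho_I+8N\rho_J\le(2N+3)\rho_I\le R_I .$$

Hence $\square_{J'}\subset\square_I$, and the refinement rule still applies to $I$. This is a contradiction.

The cells under consideration therefore occupy at most two levels, so there are at most six of them. By the discard rule, every listed cell is counted for some leading Ritz value. ∎

## 6. Effect of polynomial growth/choice of parameters

We must show that a test at one point controls a whole box, and that discarding and freezing lose nothing of importance. The main tool is the following lemma. Its second part says that if $\kappa_j$ is moderate at a real point away from the Ritz values, then it is moderate on a much larger set.

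**Lemma 8.** *Let $j\ge1$, $x\in[-1,1]$ and $R>0$. On $\square(x,R)$ we have*

$$\log\kappa_j\le8\log\big((2+4/R)\,\kappa_j(x+\mathrm iR)\big). \tag{10}$$

*If moreover $0<t\le R$ and $\operatorname{dist}_j(x)\ge t$, then on $\square(x,R)$ we also have*

$$\log\kappa_j\le\frac{96R}t\log\frac{16\,\kappa_j(x)}t. \tag{11}$$

*Proof.* We use two forms of Harnack's inequality for a nonnegative harmonic function $h$. In a disc, the values of $h$ at half the radius are at most three times its value at the centre. In a half-plane,

$$h(z_1)\le\frac{\Delta^2+y_0^2+y_1^2}{y_0y_1}\,h(z_0),$$

where $y_0,y_1$ are the distances of $z_0,z_1$ from the boundary and $\Delta$ is their separation parallel to it.

Let $0<\eta\le R$ and $h=\log(2|\pi_j|/\eta)$. By (3), we have $|\pi_j|\ge\operatorname{dist}_j$. So $h$ is harmonic and nonnegative on the half-plane $\operatorname{Im}z>\eta/2$.

Take $z_0=x+\mathrm i\eta$, and let $z_1$ lie on the upper edge of the box. Then $y_0=\eta/2$, $y_1\ge R/2$, $y_0+y_1=R$ and $\Delta\le R$. The Harnack factor is thus at most $8R/\eta$. By (3) again, $\kappa_j(z_1)\le|\pi_j(z_1)|/R\le \mathrm e^{h(z_1)}$. Monotonicity in $|\operatorname{Im}z|$ now gives

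$$\log\kappa_j\le\frac{8R}\eta\,h(x+\mathrm i\eta)\qquad\text{on }\square(x,R).$$

For $\eta=R$, the upper bound in (3) yields (10).

For $\eta=t/4$, the function $h$ is also harmonic and nonnegative on $D(x,t/2)$. Hence

$$h(x+\mathrm i\eta)\le3h(x)\le3\log(16\kappa_j(x)/t),$$

which yields (11). ∎

We now choose

$$N=9L,\qquad H=1152\,N(N+L+4),\qquad M=9H. \tag{12}$$

Then $r=\mathcal O(L^3)$ by (8). All radii lie in $[4\cdot2^{-N},2^N]$, so $8n\max(R,1/R)\le \mathrm e^M$. Since $576L\le2^{6L}$ for $L\ge2$, the radius on level $N$ satisfies

$$4N2^{-N}\le2^{-3L}/16\le\epsilon^3/16. \tag{13}$$

**Proposition 9.** *With the parameters (12), the following hold.*

1. *Every record of Algorithm 1 satisfies the assumptions of Proposition 6.*
2. *If $\theta$ is a leading Ritz value of $T_k$ and $\kappa_k(\theta)\le1/\epsilon$, then $\theta$ lies in a listed cell after round $k$.*

*Proof.* For the first claim, it remains to bound $\kappa$ in condition (b). A cell $I$ that is active at the end of round $j$ satisfies $\kappa_j(a_I+\mathrm iR_I)\le \mathrm e^H$. By (10),

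$$\log\kappa_j\le8H+8\log(2+2^N)\le M\qquad\text{on }\square_I.$$

The recentrings and freezings in round $j+1$ take place at time $j$. They concern these cells or their descendants, whose boxes are contained in theirs, so the same bound applies. At time $0$ there is nothing to check, since $\kappa_0=0$.

For the second claim, we first observe that the box of a cell refined in round $j$ contains a point where $\kappa_j>\mathrm e^H$. For the first reason for refining, this is the test point. For the second, the box contains the box of a previously refined cell, and we use induction and the monotonicity of $\kappa_j$ in $j$.

It suffices to show that no cell $I$ containing $\theta$ is discarded in a round $j\le k$. The cell $[-1,1]$ is never discarded. Any other listed cell has a refined parent, and the box of that parent lies in $\square(\theta,12N\rho_I)$. So $\kappa_j>\mathrm e^H$ somewhere in the latter box.

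If $\operatorname{dist}_j(\theta)\ge\rho_I$, then (11) and $\kappa_j(\theta)\le\kappa_k(\theta)\le1/\epsilon$ give

$$\log\kappa_j\le1152\,N\log(2^{N+4}/\epsilon)\le H$$

on the whole of that box. This is a contradiction. Hence some Ritz value of $T_j$ is within $\rho_I$ of $\theta$.

If $j\le p$, all Ritz values are leading. Otherwise $\theta\ge\theta_p^{(k)}\ge\theta_p^{(j)}$, so the Ritz value nearest to $\theta$ is leading. In both cases a leading Ritz value is within $2\rho_I$ of $a_I$, and $I$ is not discarded. ∎

The last lemma justifies freezing. If $\kappa_j$ is large very close to a regular Ritz value, then the later Lanczos vectors contribute almost nothing to its Ritz vector.

**Lemma 10.** *Let $(\theta,y)$ be a regular Ritz pair of step $k$, and let $1\le j\le k$. Suppose that*

$$0<R=\operatorname{Im}z\le\epsilon^3/16,\qquad|z-\theta|\le2R,\qquad\kappa_j(z)\ge8\sqrt n/\epsilon^2.$$

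*Then $\|y-w_{j-1}(\theta)/\kappa_k(\theta)\|\le\epsilon/2$.*

*Proof.* There is an index $i\le j-1$ with $|P_i(z)|\ge8/\epsilon^2$. Let $\Pi$ be the projection of $\mathbb C^k$ onto the coordinates $i,\dots,k-1$, and let $\mathbf y$ be the coordinate vector of $y$. By (4), it suffices to show $\|\Pi\mathbf y\|\le\epsilon/2$.

Put $Z=(z-T_k)^{-1}$, so that $Z^T=Z$ and $\|Z\|\le1/R$. Column $l$ of $Z$ satisfies the homogeneous three-term recurrence in rows $0,\dots,l-1$. Hence $Z_{il}=P_i(z)Z_{0l}$ for $l\ge i$, and

$$\|\Pi Ze_0\|=\frac{\|\Pi Ze_i\|}{|P_i(z)|}\le\frac{\epsilon^2}{8R}.$$

All other eigenvalues of $T_k$ are at distance at least $\epsilon/2$ from $z$. Thus

$$\Big\|Ze_0-\frac{q_0^Ty}{z-\theta}\,\mathbf y\Big\|\le\frac2\epsilon .$$

Combining the two bounds with $q_0^Ty\ge\epsilon$, we get

$$\|\Pi\mathbf y\|\le\frac{2R}\epsilon\Big(\frac{\epsilon^2}{8R}+\frac2\epsilon\Big)=\frac\epsilon4+\frac{4R}{\epsilon^2}\le\frac\epsilon2 .\qquad∎$$

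## 7. Convergence

We can now prove the main result.

**Theorem 11.** *Let $A$ be symmetric with $\|A\|_2\le1$, and let $q_0$ be any unit vector. Run Algorithm 1 with the parameters (12), and stop it after any round $k$. It stores $\mathcal O(p)$ vectors of length $n$ and uses at most*

$$k+\mathcal O\big(p\log^3(n/\epsilon)\big)$$

*products with $A$. For every regular pair $(\theta,y)$ among the $p$ leading Ritz pairs of step $k$, it returns a vector $\hat y$ with $\|\hat y-y\|\le\epsilon$. The implied constants are absolute.*

*Proof.* A move does not change $s$, so the cells created within a round can share the vector of their ancestor until step (iii). By Proposition 7, at most $6p$ records remain at that point. An active record needs one vector and a frozen one needs three. This gives the memory bound.

The rounds use $k$ products in total. Each of the at most $p$ readings uses fewer than $r=\mathcal O(L^3)$ products.

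Let $(\theta,y)$ be regular. By (4) and Proposition 9, $\theta$ lies in a listed cell $I$. Proposition 6 applies to its record, since $|\theta-a_I|\le\rho_I\le R_I/3$.

If $I$ is active, the reading is within $\mathrm e^{-M}$ of $w_k(\theta)$. Since $\kappa_k(\theta)\ge1$, we get $\|\hat y-y\|\le \mathrm e^{-M}\le\epsilon/2$.

If $I$ was frozen in round $j$, the reading is within $\mathrm e^{-M}$ of $w_{j-1}(\theta)$. A box of level $N$ cannot contain the box of a parent cell. So $I$ was frozen because $\kappa_j(z)>\mathrm e^H$ at $z=a_I+\mathrm iR_I$. We have $\mathrm e^H\ge8\sqrt n/\epsilon^2$ and $|z-\theta|\le2R_I$. By (13), Lemma 10 applies, and

$$\|\hat y-y\|\le \mathrm e^{-M}+\epsilon/2\le\epsilon.\qquad∎$$

In terms of the eigenvectors of $A$, this solves the problem of the introduction.

**Corollary 12.** *Suppose that $\lambda_i-\lambda_{i+1}\ge2\epsilon$ and $v_i^Tq_0\ge2\epsilon$ for $i\le p$. Suppose also that after $k$ products the Lanczos Ritz vectors satisfy $\|y_i-v_i\|\le\epsilon$ for $i\le p$. Then Algorithm 1 computes $v_1,\dots,v_p$ to accuracy $2\epsilon$, with $\mathcal O(p)$ stored vectors and $k+\mathcal O(pL^3)$ products.*

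*Proof.* For $i\le p$ we have $q_0^Ty_i\ge\epsilon$ and

$$|\theta_i^{(k)}-\lambda_i|=|(y_i-v_i)^T(A-\lambda_i)(y_i-v_i)|\le2\epsilon^2\le\epsilon .$$

If $i<k$, then $\theta_{i+1}^{(k)}\le\lambda_{i+1}$, and hence $\theta_i^{(k)}-\theta_{i+1}^{(k)}\ge\epsilon$. All $p$ leading pairs are therefore regular, and Theorem 11 applies. ∎

**Remark.** For a uniformly random $q_0$ and suitable signs of the $v_i$, the overlap assumption fails with probability $\mathcal O(p\epsilon\sqrt n)$. The result is thus global. Every convergence bound for Lanczos carries over. This includes $k=\tilde{\mathcal O}(p/\sqrt\delta)$ [12, 11], which corresponds to the $\tilde{\mathcal O}(1/\sqrt\delta)$ block iterations of [3]. Repeated eigenvalues can be separated by a small random diagonal perturbation, as in [11]. This costs one more stored vector, and the comparison is then with Lanczos on the perturbed matrix.

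For $p=1$ no list is needed. We can also reduce the overhead by recentring at the Ritz value itself.

**Algorithm 2. Lanczos with one moving record**

1. Set $N=9L$, $H=256(N+L)$ and $M=9H$. Take the initial record with centre $a=0$ and radius $R=16$.
2. For $j=1,2,\dots$, perform round $j$:
   - **(i)** Take the $j$th Lanczos step.
   - **(ii)** While the record is not frozen and $\kappa_j(a+\mathrm iR)>\mathrm e^H$, recentre it at $\theta_1^{(j)}$. If it has already been recentred $N$ times, freeze it and store $B_{j-1}$ instead. If a move would require $d\ge m$, report failure.
   - **(iii)** Advance the record unless it is frozen.
3. Stop after any round $k$. Read the record at $\theta=\theta_1^{(k)}$, and return the result divided by $\kappa_k(\theta)$.

**Theorem 13.** *Algorithm 2 stores at most six vectors of length $n$ and uses at most $k+\mathcal O(\log^2(n/\epsilon))$ products. If the top Ritz pair $(\theta,y)$ of step $k$ is regular, the algorithm does not fail and returns $\hat y$ with $\|\hat y-y\|\le\epsilon$.*

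*Proof.* The rounds use three Lanczos vectors and $s$, and two more vectors after freezing. The reading uses five vectors. By (8), $r=\mathcal O(L^2)$.

The main task is to verify condition (a) of Proposition 6. Write

$$\theta^{(j)}=\theta_1^{(j)},\qquad\varphi_j=\log\kappa_j,\qquad\Phi_j=\varphi_j(\theta^{(j)}).$$

The zeros of $P_0,\dots,P_{j-1}$ and of $\pi_j$ are at most $\theta^{(j)}$. Hence $\varphi_j$ is nondecreasing on $[\theta^{(j)},\infty)$, and

$$\varphi_j(z)\le\varphi_j\big(\theta^{(j)}+|z-\theta^{(j)}|\big)\qquad\text{for all }z\in\mathbb C. \tag{14}$$

By regularity, for $1\le j\le l\le k$,

$$0\le\Phi_j\le\varphi_j(\theta^{(l)})\le\Phi_l\le L .$$

We claim that if the centre $a_\ell$, with $\ell\ge1$, is chosen in round $j$, then

$$\frac{\theta^{(l)}-a_\ell}{R_\ell}\le\frac{16(\Phi_l-\Phi_j+1)}H\le\frac1{16}\qquad\text{for }j\le l\le k. \tag{15}$$

For the initial centre we trivially have $|\theta^{(l)}-a_0|\le R_0/16$.

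We prove (15) by induction on $\ell$. Put $a=a_\ell=\theta^{(j)}$ and $t=2R_{\ell-1}=4R_\ell$. By the induction hypothesis, the test point $a_{\ell-1}+\mathrm iR_{\ell-1}$ is within $t$ of $a$. So (14) gives $\varphi_j(a+t)>H$.

Let $\sigma=\theta^{(l)}-a$, which we may assume is positive. Since $\varphi_j(a+\sigma)\le L\le H/2$, we have $\sigma<t$.

On $(a,\infty)$ we can write $\varphi_j=f+\log\Gamma$, where

$$f=\log\pi_j,\qquad\Gamma(x)=\|(x-T_j)^{-1}e_{j-1}\|.$$

The function $f$ is increasing and concave. By the spectral theorem, $\Gamma$ is decreasing and $\Gamma(a+\sigma/2)\le2\Gamma(a+\sigma)$. Therefore

$$\frac H2\le f(a+t)-f(a+\sigma)\le\frac{2t}\sigma\big(f(a+\sigma)-f(a+\sigma/2)\big)\le\frac{2t}\sigma(\Phi_l-\Phi_j+1).$$

This proves (15).

Now apply (15) with $l$ equal to the round of the next recentring, and sum over $\ell$. The values of $\Phi$ telescope, so

$$\sum_\ell\frac{|a_{\ell+1}-a_\ell|}{R_\ell}\le\frac1{16}+\frac{16(L+N)}H=\frac18 .$$

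The same bound holds for every initial segment of attempted moves, so none of them fails. Thus (a) holds and the boxes are nested. Condition (b) follows from (10) exactly as in Proposition 9.

By (15), $\theta$ is within $R/16$ of the final centre. If the record is frozen, its radius is $16\cdot2^{-N}\le\epsilon^3/16$. Proposition 6 and Lemma 10 now give the error bound as in the proof of Theorem 11. ∎

## 8. A lower bound

We show that a logarithmic overhead is necessary. Consider a deterministic algorithm with $m$ registers, each holding a vector of length $n$. Initially one register holds $q_0$ and the others are zero. The algorithm may multiply a register by $A$, form linear combinations and inner products of registers, and do arbitrary computations with scalars. Its output is the content of a register. Algorithms 1 and 2 are of this type.

**Theorem 14.** *There is an absolute constant $C$ with the following property. Let $\nu\ge2$, let $n\le2^\nu$ be a positive multiple of $\nu$, and let $\epsilon=\mathrm e^{-C\nu}$. There are $\nu$ symmetric matrices of order $n$ and norm at most one, with a common starting vector, on which Lanczos terminates after $n$ products with a regular top Ritz pair. If an algorithm with $m$ registers computes the leading eigenvector of each of them to accuracy $\epsilon$ with at most $n+t$ products, where $t\ge0$, then*

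$$(m+1)(t+2)\ge\nu=\Omega(\log(n/\epsilon)).$$

*Proof.* In this proof, coordinates are numbered $1,\dots,n$. Let $q_0=e_1$, and let $W$ be the adjacency matrix of the path on $n$ vertices. For $l=1,\dots,\nu$, put $\sigma_l=l/n$ and

$$A_l=\frac14\Big(W+\frac{\sinh((n+1)\sigma_l)}{\sinh(n\sigma_l)}\,e_ne_n^T\Big).$$

The positive vector $x_l=(\sinh(i\sigma_l))_{i=1}^n$ is an eigenvector with eigenvalue $\frac12\cosh\sigma_l<1$. By the Perron–Frobenius theorem, this eigenvalue equals $\|A_l\|_2$. By interlacing, all other eigenvalues are below $1/2$, so the gap is at least $1/(4n^2)$.

Since $\|x_l\|\le\sqrt n\,\mathrm e^\nu$, the overlap of $x_l/\|x_l\|$ with $q_0$ is at least $n^{-3/2}\mathrm e^{-\nu}$. As $T_n=A_l$, the top Ritz pair is regular when $C$ is large.

Before the $i$th product, all registers lie in $\operatorname{span}(e_1,\dots,e_i)$. Hence the results of the first $n-1$ products do not depend on $l$. Let $S$ be the span of the registers just before the $n$th product, or at termination if that comes first. It does not depend on $l$ either. At most $t+1$ products follow, so all $\nu$ outputs lie in

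$$U=\sum_{i=0}^{t+1}W^i\big(S+\operatorname{span}(e_n)\big),\qquad\dim U\le(m+1)(t+2).$$

Let $V$ be the matrix with columns $x_l/\|x_l\|$. If $\dim U<\nu$, there is a unit vector $c$ with $\|Vc\|\le\sqrt\nu\,\epsilon$. We show that this is impossible.

Put $b_l=c_l/\|x_l\|$ and

$$Q(\zeta)=\sum_{l=1}^\nu b_l\big(\zeta^{\nu+l}-\zeta^{\nu-l}\big).$$

Consider the $2\nu+1$ nodes $\zeta_h=\mathrm e^{h/\nu}$, for integers $|h|\le\nu$. At these nodes,

$$Q(\zeta_h)=2\mathrm e^h\sum_lb_l\sinh(lh/\nu).$$

The sum is zero for $h=0$. Otherwise it is, up to sign, entry $|h|n/\nu$ of $Vc$. Hence $|Q(\zeta_h)|\le2\mathrm e^\nu\|Vc\|$.

The nodes satisfy $0<\zeta_h\le \mathrm e$ and $|\zeta_h-\zeta_{h'}|\ge|h-h'|/(\mathrm e\nu)$. So every coefficient of every Lagrange basis polynomial is at most

$$\frac{(1+\mathrm e)^{2\nu}(\mathrm e\nu)^{2\nu}}{(\nu!)^2}=\mathrm e^{\mathcal O(\nu)}$$

in modulus. It follows that $\max_l|b_l|\le \mathrm e^{\mathcal O(\nu)}\epsilon$. On the other hand,

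$$\max_l|b_l|\ge(\nu n)^{-1/2}\mathrm e^{-\nu}=\mathrm e^{-\mathcal O(\nu)}.$$

For large $C$, these two bounds contradict each other. ∎

## 9. Implementation details and computational cost

**Vector operations.** A round of Algorithm 1 consists of one Lanczos step and $\mathcal O(p)$ vector copies and updates. Its cost in operations on vectors of length $n$ is one product with $A$ plus $\mathcal O(np)$, independently of the round. No inner products are needed beyond the two in the Lanczos step.

**Scalar operations.** Only $u$ modulo $\psi$ has to be kept. Indeed, adding a multiple of $\psi$ to $u$ changes none of the residues in Proposition 4. Advancing preserves multiples of $\psi$, and a move maps them to multiples of $g\psi$. A record therefore holds $\mathcal O(r)$ scalars. Advancing it takes $\mathcal O(r)$ scalar operations and moving it takes $\mathcal O(r^2)$.

The tests for a cell $I$ use the recurrence at $a_I+\mathrm iR_I$ and Sturm counts at $a_I\pm2\rho_I$. They take $\mathcal O(1)$ operations to update, and $\mathcal O(j)$ operations to initialize in round $j$. The matrix $T_k$ occupies at most $2k\le2n$ scalars.

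**Stopping.** The residual norm of a Ritz pair is $\beta_k|P_{k-1}(\theta)|/\kappa_k(\theta)$. Both this residual and regularity can be checked from $T_k$ and $\beta_k$. The usual Lanczos stopping rule thus applies, and $k$ need not be known in advance.

**Precision.** We count vectors and not bits. Reading a record evaluates a polynomial of degree up to $r-1$ in $A$ and relies on heavy cancellation, so it should not be expected to be stable in fixed precision. The constants in (12) are also very large, and we have not tried to optimize them. Our results are complexity statements, and we report no numerical experiments.

## 10. Conclusion

In exact arithmetic, the convergence of the Lanczos method does not require a growing basis. With a constant number of vectors per eigenvector and no spectral estimates beyond a norm bound, its regular leading Ritz vectors can be recovered on every instance at an additive polylogarithmic cost. A logarithmic cost is necessary.

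Three questions remain open. The first is the optimal overhead for one eigenvector, which lies between $\log(n/\epsilon)$ and $\log^2(n/\epsilon)$. The second is whether block Lanczos can be followed in the same way, since Lemma 8 uses that the Lanczos polynomials are scalar. The third is how much of the saving in memory can be kept by a numerically stable method.
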